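# Sharp worst-case evaluation complexity of first-order regularization methods with small regularization powers and Hölder continuous gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive regularization methods are studied when the regularization power $r>1$ is smaller than $1+\beta$, where $\beta\in(0,1]$ is the Hölder exponent of the gradient. For this case, Cartis, Gould and Toint proved that $O(\epsilon^{-r/(r-1)})$ evaluations suffice to find an $\epsilon$-approximate critical point, and left the sharpness of this bound open. Under their assumptions, it is shown that the bound improves to
$$O\Big(\epsilon^{-(1+\beta)/\beta}\,\min\big[w,\epsilon^{-r/(r-1)}\big]^{(1+\beta-r)/(r\beta)}\Big)$$
if the regularization parameter falls by a fixed factor over any $w$ consecutive very successful iterations. Fixed $w$ gives the optimal dimension-free order for first-order methods, and $w=\infty$ gives the earlier bound. The new bound is sharp for every $w$. This follows from a trade-off between iterations and rejected steps which, for linear models, holds for every deterministic parameter update. For Hölder continuous Hessians and globally minimized second-order models, fixed $w$ gives $O(\epsilon^{-(2+\beta)/(1+\beta)})$ evaluations for all $2<r<2+\beta$. For monotone methods with globally minimized Taylor models of degree three or more, no update improves on the order $\epsilon^{-r/(r-1)}$.

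**Keywords:** nonlinear optimization; regularization methods; Hölder continuity; complexity analysis

## 1. Introduction

Regularization methods have a central place in the complexity theory of smooth nonconvex optimization (see Nesterov and Polyak [14], Cartis, Gould and Toint [4], and Birgin *et al.* [2]). Part of this theory concerns derivatives that are only Hölder continuous (see Yashtini [17], Grapiglia and Nesterov [9], and Yagishita and Ito [16]). As the Hölder exponent is rarely known, the regularization power cannot be expected to match it. This paper determines the cost of choosing the power too small.

We consider the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where the gradient $g=\nabla f$ satisfies
$$\|g(x)-g(y)\|\le L\|x-y\|^\beta\quad\text{for all }x,y\in\mathbb R^n \tag{1}$$
for some $L>0$ and $\beta\in(0,1]$. We seek a point $x_\epsilon$ with
$$\|g(x_\epsilon)\|\le\epsilon\quad\text{or}\quad f(x_\epsilon)\le f_{\rm target}, \tag{2}$$
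where $f_{\rm target}$ may be $-\infty$.

Cartis, Gould and Toint [5, Theorem 3.10] analysed first-order methods that regularize by the $r$th power of the step norm. They obtained $O(\epsilon^{-(1+\beta)/\beta})$ evaluations when $r\ge1+\beta$. No first-order method does better in high dimension, as shown by Carmon *et al.* [3] for $\beta=1$ and by Zhou, Liu and Suzuki [18] for all $\beta$.

When $1<r<1+\beta$, the bound in [5] is $O(\epsilon^{-r/(r-1)})$, whose exponent is unbounded as $r$ approaches one. Its sharpness is left open in [5, Note 1]. The same authors extended both regimes to Taylor models of degree $p$ in [6], again obtaining $O(\epsilon^{-r/(r-1)})$ for $p<r<p+\beta$. To our knowledge, this exponent has not been lowered since. The refinement of Gratton, Sim and Toint [10] replaces $O(\cdot)$ by $o(\cdot)$ for a fixed objective but leaves exponents unchanged. The methods of Marumo and Takeda [12] rely on a power larger than the order of the model error.

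We show that the complexity for small powers is governed by how quickly the regularization parameter is reduced. Suppose that it falls by a fixed factor over any $w$ consecutive very successful iterations, where $w=\infty$ imposes no requirement. For $1<r<1+\beta$, and with the algorithm and assumptions of [5], we prove that
$$O\Big(\epsilon^{-(1+\beta)/\beta}\,\min\big[w,\epsilon^{-r/(r-1)}\big]^{(1+\beta-r)/(r\beta)}\Big) \tag{3}$$
evaluations suffice. The usual update, which reduces the parameter by a fixed factor after every very successful iteration, is therefore optimal in order for **every** $r>1$. For $r=1.1$ and $\beta=1$, for instance, the bound falls from $O(\epsilon^{-11})$ to $O(\epsilon^{-2})$.

We then prove that (3) is sharp for every $w$, which for $w=\infty$ answers the question in [5]. The proof identifies the real cost of a small power: with linear models, every deterministic update that attains the optimal order must reject $\Omega(\epsilon^{-(1+\beta)/\beta})$ steps on some problem. Finally, for globally minimized models, we improve the bound of [6] in the same way when $p=2$, and show that no parameter update can do so when $p\ge3$.

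Section 2 recalls the algorithm and Section 3 establishes (3). Section 4 treats sharpness, with the interpolation argument given in the Appendix. Higher-order models are considered in Section 5, and Section 6 discusses the results.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $[v]_i$ is the $i$th component of $v$, and $e_i$ is the $i$th coordinate vector. We write $\log_+t=\max[0,\log t]$, and a positive number divided by zero is $+\infty$. For $1<r<q$, we set
$$r'=\frac r{r-1},\qquad q'=\frac q{q-1},\qquad d=r'-q'=\frac{q-r}{(q-1)(r-1)},\qquad \alpha=1-\frac{q'}{r'}.$$
Note that $0<d(r-1)<1$. Except in Lemmas 3.2 and 3.3 and in Section 5, we take $q=1+\beta$. Then (3) reads $O(\epsilon^{-q'}\min[w,\epsilon^{-r'}]^\alpha)$.

## 2. The algorithm

At the iterate $x_k$, with $g_k=g(x_k)$, the methods of [5] use the model
$$m_k(x_k+s)=f(x_k)+g_k^Ts+\tfrac12s^TB_ks+\frac{\sigma_k}r\|s\|^r. \tag{4}$$
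The matrix $B_k$ is symmetric and, as in [5], positive semidefinite if $r\le2$. The step need only satisfy the Cauchy condition
$$m_k(x_k+s_k)\le\min_{t\ge0}m_k(x_k-tg_k). \tag{5}$$

**Algorithm 2.1 (First-order adaptive regularization [5]).**

**Step 0: Initialization.** Choose $x_0$, $\sigma_0>0$, $\epsilon>0$, $f_{\rm target}\le f(x_0)$, and constants $0<\eta_1\le\eta_2<1$ and $0<\gamma_1<1<\gamma_2<\gamma_3$. Set $k=0$.

**Step 1: Termination.** Stop if $x_k$ satisfies (2).

**Step 2: Step.** Find $s_k$ satisfying (5).

**Step 3: Acceptance.** Let
$$\rho_k=\frac{f(x_k)-f(x_k+s_k)}{f(x_k)-m_k(x_k+s_k)}.$$
The iteration is *successful* if $\rho_k\ge\eta_1$, and *very successful* if moreover $\rho_k\ge\eta_2$. Set $x_{k+1}=x_k+s_k$ if it is successful, and $x_{k+1}=x_k$ otherwise.

**Step 4: Parameter update.** Choose
$$\sigma_{k+1}\in\begin{cases}[\gamma_1\sigma_k,\sigma_k]&\text{if $k$ is very successful,}\\ [\sigma_k,\gamma_2\sigma_k]&\text{if $k$ is successful but not very successful,}\\ [\gamma_2\sigma_k,\gamma_3\sigma_k]&\text{if $k$ is unsuccessful.}\end{cases} \tag{6}$$
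Increase $k$ by one and return to Step 1.

Every iteration costs one function value, and a successful one also costs a gradient. It is therefore enough to count iterations.

Rule (6) permits a reduction of $\sigma_k$ but never forces one. To distinguish between the updates it allows, fix $\gamma_0\in[\gamma_1,1)$. We say that the update has *waiting time* $w\in\{1,2,\dots\}\cup\{\infty\}$ if
$$\sigma_{k+w}\le\gamma_0\sigma_k\quad\text{whenever iterations }k,\dots,k+w-1\text{ are all very successful}. \tag{7}$$
For $w=\infty$ the condition is empty, so every instance of Algorithm 2.1 is covered. Setting $\sigma_{k+1}=\gamma_0\sigma_k$ at very successful iterations gives $w=1$. This requires no knowledge of $L$, $\beta$ or $\epsilon$.

## 3. Worst-case evaluation complexity analysis

We use the assumptions of [5].

**AS.1** $f$ is continuously differentiable on $\mathbb R^n$.

**AS.2** Inequality (1) holds with $L>0$ and $\beta\in(0,1]$.

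**AS.3** $f\ge f_{\rm low}$ on $\mathbb R^n$, where $f_{\rm low}\ge-\infty$ and $f_*=\max[f_{\rm low},f_{\rm target}]>-\infty$.

**AS.4** There are constants $\kappa_{gl}\ge0$ and $\kappa_{gu}\ge1$ with $\kappa_{gl}\le\|g(x)\|\le\kappa_{gu}$ whenever $f_*\le f(x)\le f(x_0)$.

**AS.5** $\|B_k\|\le\kappa_B$ for all $k$.

We write
$$\Delta=f(x_0)-f_*,\qquad \epsilon_*=\max[\epsilon,\kappa_{gl}],\qquad \tau_k=\sigma_k^{r'-1}=\sigma_k^{1/(r-1)}.$$

The first lemma is a version of [5, Lemmas 3.5 and 3.6(i)], with constants suited to our purpose.

**Lemma 3.1.** *Suppose that AS.1, AS.2 and AS.5 hold, that $1<r<1+\beta$ and that $g_k\ne0$. Then*
$$f(x_k)-m_k(x_k+s_k)\ge\frac1{2(r')^2}\min\left[\frac{\|g_k\|^{r'}}{\tau_k},\frac{\|g_k\|^2}{\kappa_B}\right]. \tag{8}$$
*If iteration $k$ is not very successful, then*
$$\tau_k\le3L^{1/\beta}\|g_k\|^d. \tag{9}$$

*Proof.* Let $t=\min[\|g_k\|^{r'-1}/\tau_k,\ \|g_k\|/(r'\kappa_B)]$, so that $\sigma_kt^{r-1}\le\|g_k\|$. The step $-tg_k/\|g_k\|$ reduces the model by at least
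$$t\|g_k\|\Big(1-\frac1r\Big)-\frac{\kappa_Bt^2}2\ge\frac{t\|g_k\|}{2r'}.$$
Together with (5), this gives (8).

Since $r<2$, the matrix $B_k$ is positive semidefinite. The model decrease is positive, so $\sigma_k\|s_k\|^{r-1}\le r\|g_k\|$. By (1),
$$f(x_k+s_k)-m_k(x_k+s_k)\le\frac Lq\|s_k\|^q-\frac{\sigma_k}r\|s_k\|^r.$$
If the iteration is not very successful, then $\rho_k<1$ and the left-hand side is positive. Hence $\sigma_k<L\|s_k\|^{q-r}$, and
$$\sigma_k^{q-1}=\sigma_k^{r-1}\sigma_k^{q-r}<L^{r-1}\big(\sigma_k\|s_k\|^{r-1}\big)^{q-r}. \tag{10}$$
Raising this to the power $1/((q-1)(r-1))$ gives $\tau_k\le L^{1/\beta}(r\|g_k\|)^d$. Finally, $r^d\le r^{1/(r-1)}<3$. ∎

The analysis in [5] uses (9) to bound $\sigma_k$ uniformly. We also read it in the opposite direction: the parameter can only be raised to a large value at a point where the gradient is large. The step accepted from that point then reduces $f$ substantially. This reduction pays for the later iterations during which the parameter is still too large.

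That a step accepted just after a rejection cannot be too short is a classical idea in backtracking [1]. Related arguments are used for trust-region methods in [7,11]. The next lemma balances this gain against the waiting time. We state it abstractly so that it can be reused in Section 5. Let $\mathcal S_K$ be the set of successful iterations $k<K$.

**Lemma 3.2.** *Let $1<r<q$ and $\kappa_B\ge0$, with $\kappa_B=0$ if $q>2$. Consider iterations $0,\dots,K-1$ obeying (6) and (7), with $x_{k+1}=x_k$ at unsuccessful iterations and $f(x_0)-f(x_K)\le\Delta$. Suppose that there are numbers $a_k>0$ and constants $c,\Lambda,\delta>0$ and $\mu\in(0,1]$ such that, for $k<K$:*

*(a) if $k$ is successful, then $a_k\ge\delta$ and $f(x_k)-f(x_{k+1})\ge c\min[a_k^{r'}/\tau_k,\ a_k^2/\kappa_B]$;*

*(b) if $k$ is not very successful, then $\tau_k\le\Lambda a_k^d$;*

*(c) if $k$ is unsuccessful and $k+1<K$, then $a_{k+1}\ge\mu a_k$.*

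*If $w$ is finite, then*
$$|\mathcal S_K|\le\frac{(1+\kappa_0)\Delta w}{c}\max\left[\frac{\bar\Lambda}{\omega^{q'}},\frac{\kappa_B}{\omega^2}\right]+\kappa_0w\left(1+\log_+\frac{\sigma_0}{(\Lambda\omega^d)^{r-1}}\right), \tag{11}$$
*where*
$$\omega=\delta w^{1/r'},\qquad\bar\Lambda=\gamma_3^{r'-1}\mu^{-d}\Lambda,\qquad\kappa_0=2+\frac1{|\log\gamma_0|}.$$

*Proof.* Define
$$P=c\min\left[\frac{\omega^{q'}}{\bar\Lambda},\frac{\omega^2}{\kappa_B}\right],\qquad\bar\sigma=(\bar\Lambda\omega^d)^{r-1}.$$
Call a successful iteration *slow* if $\sigma_k>\bar\sigma$.

Consider first a successful iteration that is not slow. Then
$$\frac{a_k^{r'}}{\tau_k}\ge\frac{\delta^{r'}}{\bar\Lambda\omega^d}=\frac{\omega^{q'}}{w\bar\Lambda}.$$
If $\kappa_B>0$, then $r'>2$, so $a_k^2\ge\delta^2\ge\omega^2/w$ as well. By (a), the iteration reduces $f$ by at least $P/w$. There are therefore at most $w\Delta/P$ such iterations.

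To count the slow iterations, call a successful iteration $j$ a *head* if $j=0$, or $j-1$ is unsuccessful, or $j$ is not very successful. Every other successful iteration is very successful and follows a successful one. Thus $\mathcal S_K$ splits into strings of consecutive iterations, each consisting of a head followed by very successful iterations.

Consider the string with head $j$, and put $\hat\sigma_j=\max[\sigma_j,\sigma_{j+1}]$. By (6) and (7), its members $k>j$ satisfy
$$\sigma_k\le\gamma_0^{\lfloor(k-j-1)/w\rfloor}\hat\sigma_j. \tag{12}$$
If $\hat\sigma_j\le\bar\sigma$, the string has no slow member. Otherwise the number of its slow members, including the head, is at most
$$1+w\left\lceil\frac{\log(\hat\sigma_j/\bar\sigma)}{|\log\gamma_0|}\right\rceil\le\kappa_0w\left(1+\log\frac{\hat\sigma_j}{\bar\sigma}\right). \tag{13}$$
For $j=0$, we have $\hat\sigma_0\le\gamma_3\sigma_0$ and $\bar\sigma\ge\gamma_3(\Lambda\omega^d)^{r-1}$. So this string, if it exists, contributes at most the last term of (11).

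Now let $j>0$. We claim that
$$\hat\sigma_j^{\,r'-1}\le\bar\Lambda a_j^d. \tag{14}$$
If $j$ is not very successful, this follows from (b) and $\hat\sigma_j\le\gamma_3\sigma_j$. Otherwise $j-1$ is unsuccessful and $\hat\sigma_j=\sigma_j\le\gamma_3\sigma_{j-1}$. Then (14) follows from (b) and (c) at iteration $j-1$.

Suppose that the string has a slow member. By (14),
$$1<\hat\sigma_j/\bar\sigma\le(a_j/\omega)^{d(r-1)}.$$
Hence $a_j>\omega$. Since $d(r-1)<1$ and $1+\log t\le t$, the bound (13) is at most $\kappa_0wa_j/\omega$. On the other hand, (a) and (14) give
$$f(x_j)-f(x_{j+1})\ge c\min\left[\frac{a_j^{q'}}{\bar\Lambda},\frac{a_j^2}{\kappa_B}\right]\ge P\,\frac{a_j}\omega.$$
The string thus has at most $\kappa_0w\,(f(x_j)-f(x_{j+1}))/P$ slow members. Summing over the heads $j>0$ gives at most $\kappa_0w\Delta/P$. Adding the three contributions proves (11). ∎

We next include the unsuccessful iterations, by the standard argument of [4], and simplify the result.

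**Lemma 3.3.** *In the setting of Lemma 3.2, with $w=\infty$ allowed, suppose that $\delta\le1$ and that $\sigma_k\le\sigma_{\max}$ for all $k\le K$. Then*
$$K\le\left(1+\frac{|\log\gamma_1|}{\log\gamma_2}\right)|\mathcal S_K|+\frac{\log(\sigma_{\max}/\sigma_0)}{\log\gamma_2}. \tag{15}$$
*Moreover, $K\le\kappa\,\delta^{-q'}\min[w,\delta^{-r'}]^\alpha$, where $\kappa$ depends only on the constants in the hypotheses other than $\delta$, $w$ and $K$.*

*Proof.* By (6), $\sigma_0\gamma_1^{|\mathcal S_K|}\gamma_2^{K-|\mathcal S_K|}\le\sigma_K\le\sigma_{\max}$, which is (15). As $\delta^{-q'}\min[w,\delta^{-r'}]^\alpha\ge1$, it remains to bound $|\mathcal S_K|$ by a multiple of this quantity.

If $w\le\delta^{-r'}$, then $\omega\le1$. Hence $1+\log(1/\omega)\le\omega^{-q'}$, and $\omega^{-2}\le\omega^{-q'}$ when $\kappa_B>0$. Both terms in (11) are then bounded by multiples of $w\omega^{-q'}=\delta^{-q'}w^\alpha$.

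If $w>\delta^{-r'}$, we argue as in [5]. By (a), each successful iteration reduces $f$ by at least $c\,\delta^{r'}\min[\sigma_{\max}^{1-r'},1/\kappa_B]$. So $|\mathcal S_K|$ is bounded by a multiple of $\delta^{-r'}=\delta^{-q'}(\delta^{-r'})^\alpha$. ∎

The main result follows.

**Theorem 3.4.** *Suppose that AS.1–AS.5 hold, that $1<r<1+\beta$ and $\epsilon_*<1$, and that the update has waiting time $w\le\infty$.*

1. *Algorithm 2.1 finds a point satisfying (2) in at most*
$$\kappa\,\epsilon_*^{-(1+\beta)/\beta}\min\big[w,\epsilon_*^{-r/(r-1)}\big]^{(1+\beta-r)/(r\beta)} \tag{16}$$
*iterations. Here $\kappa$ depends only on $r,\beta,L,\Delta,\kappa_B,\kappa_{gu},\sigma_0,\eta_1$ and $\gamma_0,\dots,\gamma_3$.*

2. *If $w$ is finite, the number of successful iterations is at most*
$$S=1+\kappa_s\Delta\max\left[\frac{L^{1/\beta}w^\alpha}{\epsilon_*^{1+1/\beta}},\frac{\kappa_Bw^{1-2/r'}}{\epsilon_*^2}\right]+\kappa_0w\left(1+\log_+\frac{\sigma_0}{(L^{1/\beta}\epsilon_*^d)^{r-1}}\right), \tag{17}$$
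*and the total number of iterations is at most*
$$\left(1+\frac{|\log\gamma_1|}{\log\gamma_2}\right)S+\frac{\log(\sigma_{\max}/\sigma_0)}{\log\gamma_2},$$
*where*
$$\kappa_s=\frac{6(r')^2\gamma_3^{r'-1}(1+\kappa_0)}{\eta_1},\qquad\sigma_{\max}=\max\Big[\sigma_0,\ \gamma_3\big(3L^{1/\beta}\kappa_{gu}^d\big)^{r-1}\Big]. \tag{18}$$

*Proof.* Let $K$ be any iteration at which the algorithm does not stop in Step 1. For $k\le K$, we have $f_*\le f(x_k)\le f(x_0)$, and therefore $\epsilon_*\le\|g_k\|\le\kappa_{gu}$. By Lemma 3.1, the hypotheses of Lemma 3.2 hold with
$$a_k=\|g_k\|,\quad\delta=\epsilon_*,\quad c=\frac{\eta_1}{2(r')^2},\quad\Lambda=3L^{1/\beta},\quad\mu=1.$$
The parameter increases only when (9) holds, and then by a factor of at most $\gamma_3$. Hence $\sigma_k\le\sigma_{\max}$.

Lemma 3.3 now gives part 1. Part 2 follows from (11), (15) and $\omega\ge\epsilon_*$. In both cases we add one for iteration $K$ itself. ∎

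For $r\ge1+\beta$, Theorem 3.10 of [5] gives $O(\epsilon_*^{-(1+\beta)/\beta})$ iterations under AS.1–AS.5 for every update. Combining the two results removes the regularization power from the complexity exponent.

**Corollary 3.5.** *Suppose that AS.1–AS.5 hold, that $\epsilon_*<1$ and that the waiting time is finite and fixed. Then, for every $r>1$, Algorithm 2.1 needs $O(\epsilon_*^{-(1+\beta)/\beta})$ evaluations of $f$ and $g$.*

For $w=1$ and $B_k=0$, the leading term in (17) is $\kappa_sL^{1/\beta}\Delta\epsilon_*^{-1-1/\beta}$, and $\kappa_s$ does not depend on the problem. The quantities $\sigma_0$ and $\kappa_{gu}$, which enter the leading term in [5], now appear only in additive logarithms.

This dependence on $L$, $\Delta$ and $\epsilon$ is optimal. Indeed, by [18, Corollary 8], if $n\ge\lceil4+3/\beta\rceil$ and $\epsilon$ is small enough, every first-order method needs at least $c_\beta L^{1/\beta}\Delta\epsilon^{-1-1/\beta}$ evaluations in the worst case, where $c_\beta>0$ depends only on $\beta$.

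A small lower safeguard on the parameter is harmless. If the right-hand side of (7) is replaced by $\max[\sigma_{\min},\gamma_0\sigma_k]$ with $\sigma_{\min}\le\bar\sigma$, then (12) still holds at slow iterations, which is all the proof uses. Since $d(r-1)<1$, the choice $\sigma_{\min}=\epsilon$ is admissible for all small $\epsilon$.

## 4. An example of sharpness

Throughout this section, $1<r<1+\beta$, $B_k=0$ and $f_{\rm target}=-\infty$. With $a_k=\|g_k\|$, condition (5) then forces
$$s_k=-t_k\frac{g_k}{a_k},\qquad t_k=\frac{a_k^{r'-1}}{\tau_k},\qquad f(x_k)-m_k(x_k+s_k)=\frac{a_kt_k}{r'}.$$
A *deterministic update* is any rule that selects $\sigma_{k+1}$ in (6) as a function of $\epsilon$ and of all the information computed so far. It need not satisfy (7).

As in [5], we first prescribe the data seen by the algorithm and then interpolate them. Since the update is arbitrary, the data are chosen in response to it, following the resisting-oracle principle [13]. We work in $\mathbb R^2$ with $x_0=0$, and suppose that
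$$(2\epsilon)^d\le\min[1,\tau_0],\qquad1\le U\le(2\epsilon)^{-q'}. \tag{19}$$
Set
$$\omega=U^{-1/q'}\in[2\epsilon,1],\qquad N=(2\epsilon)^{-r'}\omega^d=(2\epsilon)^{-r'}U^{1-r'/q'}.$$
Note that $N=U(\omega/2\epsilon)^{r'}\ge1$.

*Construction of the function and gradient values.* Start with $f(x_0)=0$ and $g_0=-2\epsilon e_1$. Define
$$h_k=a_k^{1/\beta},\qquad z_k=\frac{t_k}{h_k}=\frac{a_k^d}{\tau_k}.$$
To *accept* a step, we set $f(x_k+s_k)=f(x_k)+g_k^Ts_k$. This gives $\rho_k=r'>1$, so the iteration is very successful. To *reject* it, we set $f(x_k+s_k)=f(x_k)$, which gives $\rho_k=0$. Table 1 determines the outcome and the next gradient.

**Table 1.** The five types of iteration.

| Type | $g_k$ | Condition | Outcome | $g_{k+1}$ |
|---|---|---|---|---|
| H1 | $-a_ke_1$ | $z_k<1,\ \tau_k>\omega^d$ | accept | $g_k$ |
| H2 | $-a_ke_1$ | $z_k<1,\ \tau_k\le\omega^d$ | accept | $-(h_k+t_k)^\beta e_1$ |
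| H3 | $-a_ke_1$ | $z_k\ge1$ | accept | $-a_ke_2$ |
| V1 | $-a_ke_2$ | $z_k\ge1$ | reject | $g_k$ |
| V2 | $-a_ke_2$ | $z_k<1$ | accept | $-2\epsilon e_1$ |

We stop the construction as soon as there have been at least $N$ iterations or at least $U$ rejections.

*Structure of the iterations.* The parameter does not increase at accepted steps. Hence H2 is never directly followed by H1, and H3 is always followed by V1. The iterations therefore form cycles, the last of which may be incomplete. A cycle consists of zero or more H1 iterations, zero or more H2 iterations, one H3 iteration, one or more V1 iterations and one V2 iteration, in that order.

At an H1 iteration, $a_k=2\epsilon$. At an H2 iteration, $a_k^d=z_k\tau_k<\omega^d$ and $h_{k+1}=h_k+t_k<2h_k$. Consequently
$$2\epsilon\le a_k\le2\omega\quad\text{and}\quad h_k\le2\omega^{1/\beta}\qquad\text{for all }k. \tag{20}$$
In particular, the algorithm does not terminate during the construction.

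Let
$$\lambda=\gamma_1^{1-r'},\qquad Z=2^d\lambda^2,\qquad\zeta=\gamma_3^{1-r'}<1.$$
By (19), $z_0\le1$. At types H1, H2 and V2, we have $z_k<1$ and $a_{k+1}\le2a_k$, so $z_{k+1}\le2^d\lambda$. Type H3 multiplies $z_k$ by at most $\lambda$, and type V1 multiplies it by a factor in $[\zeta,1)$. Thus
$$z_k\le Z\ \text{ at all iterations},\qquad z_k\ge\zeta\ \text{ at types H3 and V2}. \tag{21}$$

*The total decrease.* An H1 iteration reduces $f$ by $(2\epsilon)^{r'}/\tau_k<1/N$, and there are at most $\lceil N\rceil\le2N$ of them.

Within one cycle, the H2 steps have total length at most $2\omega^{1/\beta}$, because each increases $h_k$ by its own length. The H3 and V2 steps have lengths at most $2Z\omega^{1/\beta}$ and $2\omega^{1/\beta}$. By (20), these steps together reduce $f$ by at most $4(Z+2)\omega^{q'}=4(Z+2)/U$.

Each complete cycle contains a rejection, so at most $\lceil U\rceil\le2U$ cycles are started. All prescribed values therefore satisfy
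$$|f(x_k)|\le2+8(Z+2). \tag{22}$$

*Construction of the objective function.* Lemma A.1 in the Appendix shows that these data are interpolated by a continuously differentiable $f:\mathbb R^2\to\mathbb R$ with
$$|f(x)|\le\kappa_f,\qquad\|g(x)\|\le\kappa_f,\qquad\|g(x)-g(y)\|\le\kappa_f\|x-y\|^\beta \tag{23}$$
for all $x$ and $y$. The constant $\kappa_f\ge1$ depends only on $r,\beta,\gamma_1,\gamma_2$ and $\gamma_3$.

Let $\mathcal F$ be the class of functions satisfying (23). Its members satisfy AS.1–AS.4 with constants independent of $\epsilon$, and with $\epsilon_*=\epsilon$. Since the update is deterministic, running the algorithm on the interpolant reproduces the construction. We have proved the following.

**Theorem 4.1.** *Let $1<r<1+\beta$, and consider Algorithm 2.1 with $x_0=0$, $B_k=0$, $f_{\rm target}=-\infty$ and any deterministic update. For all $\epsilon$ and $U$ satisfying (19), there is an $f\in\mathcal F$ on which the algorithm performs either at least $U$ unsuccessful iterations or at least*
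$$(2\epsilon)^{-r'}U^{1-r'/q'} \tag{24}$$
*iterations in total.*

We apply this to the *periodic update* with period $w$. It multiplies the parameter by $\gamma_0$ at every $w$th very successful iteration (never, if $w=\infty$), multiplies it by $\gamma_2$ at unsuccessful iterations, and otherwise leaves it unchanged. It has waiting time $w$.

**Corollary 4.2.** *In the setting of Theorem 4.1, the following hold for all sufficiently small $\epsilon$. The threshold and the implied constants are independent of $w$ and $U$.*

1. *For every $w\le\infty$, the worst-case number of iterations of the periodic update on $\mathcal F$ is $\Theta(\epsilon^{-q'}\min[w,\epsilon^{-r'}]^\alpha)$. Thus (16) is sharp.*

2. *For $U$ as in (19), the periodic update with $w=\lceil\epsilon^{-r'}U^{-r'/q'}\rceil$ performs $O(U)$ unsuccessful iterations and $O(\epsilon^{-r'}U^{1-r'/q'})$ iterations in total on every $f\in\mathcal F$. Thus the trade-off in Theorem 4.1 is sharp.*

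*Proof.* Suppose that a run on $f\in\mathcal F$ has $K$ iterations, of which $K_u$ are unsuccessful. Then $\sigma_0\gamma_2^{K_u}\gamma_0^{K/w}\le\sigma_{\max}$, with $\sigma_{\max}$ given by (18) for $L=\kappa_{gu}=\kappa_f$. Hence
$$K_u\le c_1K/w+c_2, \tag{25}$$
where $c_1=|\log\gamma_0|/\log\gamma_2$ and $c_2=\log(\sigma_{\max}/\sigma_0)/\log\gamma_2$.

The upper bound in part 1 is Theorem 3.4. For the lower bound, put
$$\bar w=\min[w,\epsilon^{-r'}],\qquad V=\epsilon^{-q'}\bar w^{-q'/r'}\in[1,\epsilon^{-q'}],\qquad T=\epsilon^{-q'}\bar w^\alpha.$$
Then $T=\bar wV=\epsilon^{-r'}V^{1-r'/q'}$. Apply Theorem 4.1 with $U=\max[2^{-q'}V,1+2c_2]$, which satisfies (19) for small $\epsilon$.

As $U\le(1+2c_2)V$, the quantity (24) is at least a fixed positive multiple of $T$. In the other alternative, $K_u\ge U>2c_2$. By (25), $w$ is then finite and $K\ge wU/(2c_1)\ge2^{-q'}T/(2c_1)$. This proves part 1.

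In part 2, $\epsilon^{-r'}U^{-r'/q'}\ge1$, so $w$ is within a factor of two of this number. Theorem 3.4 gives $K=O(\epsilon^{-q'}w^\alpha)=O(\epsilon^{-r'}U^{1-r'/q'})$. Then (25) gives $K_u=O(U)$. ∎

The functions above depend on $\epsilon$. In [5], sharpness is understood for a single function, up to an arbitrarily small loss in the exponent. The question in [5, Note 1] has a positive answer in that sense too.

**Proposition 4.3.** *Let $1<r\le1+\beta$ and $b\in(0,1]$. Define $f(x)=x^{-b}/b$ for $x\ge1$ and $f(x)=1/b+1-x$ for $x<1$. Then AS.1–AS.4 hold. With $x_0=1$, $\sigma_0=2$, $B_k=0$, $f_{\rm target}=-\infty$ and an update that never reduces the parameter, Algorithm 2.1 needs $\Omega(\epsilon^{-r'+b/(1+b)})$ iterations.*

*Proof.* The function is positive. Its derivative takes values in $[-1,0)$ and has Lipschitz constant 2, so (1) holds with $L=2$.

If $\sigma_k=2$, then $t_k\le1$ and
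$$f(x_k+t_k)\le f(x_k)+g_kt_k+t_k^2\le m_k(x_k+t_k).$$
By induction, every iteration is very successful and $\sigma_k=2$ for all $k$.

With $\vartheta=(1+b)(r'-1)$, we have $t_k\le x_k^{-\vartheta}$ and $x_{k+1}\le2x_k$. The mean-value theorem gives $x_{k+1}^{\vartheta+1}-x_k^{\vartheta+1}\le(\vartheta+1)2^\vartheta$. Termination requires $x_k\ge\epsilon^{-1/(1+b)}$, and $(\vartheta+1)/(1+b)=r'-b/(1+b)$. ∎

## 5. Models of higher order

The methods of [6] replace (4) by
$$m_k(x_k+s)=T_p(x_k,s)+\frac{\sigma_k}r\|s\|^r,\qquad r>p, \tag{26}$$
where $T_p(x_k,\cdot)$ is the Taylor polynomial of $f$ of degree $p$ at $x_k$. They stop as soon as the gradient at $x_0$ or at a trial point has norm at most $\epsilon$. Otherwise, iteration $k$ is successful if
$$\rho_k=\frac{f(x_k)-f(x_k+s_k)}{f(x_k)-T_p(x_k,s_k)}\ge\eta_1\quad\text{and}\quad\sigma_k\|s_k\|^{r-1}\ge\tfrac13\|g(x_k+s_k)\|, \tag{27}$$
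and very successful if moreover $\rho_k\ge\eta_2$. The second test in (27) was introduced in [6], building on [9].

We update the parameter by (6) and (7), without the fixed positive lower bound imposed in [6]. We require the steps to satisfy
$$m_k(x_k+s_k)<f(x_k),\qquad\|\nabla_sm_k(x_k+s_k)\|\le\sigma_k\|s_k\|^{r-1} \tag{28}$$
and, for some fixed $\mu_0\in(0,1]$,
$$\|s_{k+1}\|\ge\mu_0\|s_k\|\quad\text{whenever $k$ is unsuccessful}. \tag{29}$$
For $p=2$ these conditions can always be met. The proof uses the familiar characterization of global model minimizers (see [8]).

**Lemma 5.1.** *If $p=2$ and $r>2$, global minimizers of (26) satisfy (28) and (29) with $\mu_0=\gamma_3^{-1/(r-2)}$.*

*Proof.* Since $g_k\ne0$, (28) is immediate and $s_k\ne0$. Let $H=\nabla^2f(x_k)$ and $\lambda_k=\sigma_k\|s_k\|^{r-2}$. Stationarity gives $(H+\lambda_kI)s_k=-g_k$. For $\|v\|=\|s_k\|$,
$$0\le T_2(x_k,v)-T_2(x_k,s_k)=\tfrac12(v-s_k)^T(H+\lambda_kI)(v-s_k).$$
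The multiples of these vectors $v-s_k$ are dense in $\mathbb R^n$, so $H+\lambda_kI\succeq0$.

Let $k$ be unsuccessful. The same relations then hold at iteration $k+1$, with the same gradient and Hessian. If $\lambda_{k+1}<\lambda_k$, then
$$s_k=(H+\lambda_kI)^{-1}(H+\lambda_{k+1}I)s_{k+1},$$
and so $\|s_k\|\le\|s_{k+1}\|$. With $\sigma_k<\sigma_{k+1}$, this gives $\lambda_k<\lambda_{k+1}$, a contradiction. Hence $\lambda_{k+1}\ge\lambda_k$, and (29) follows from $\sigma_{k+1}\le\gamma_3\sigma_k$. ∎

**Theorem 5.2.** *Suppose that $f$ is twice continuously differentiable, that $\Delta=f(x_0)-\inf f$ is finite, and that $\nabla^2f$ is Hölder continuous with constant $L>0$ and exponent $\beta\in(0,1]$. Let $p=2$, $2<r<q=2+\beta$ and $\epsilon\in(0,1)$. If the steps satisfy (28) and (29) and the update has waiting time $w\le\infty$, the method stops after*
$$O\big(\epsilon^{-q'}\min[w,\epsilon^{-r'}]^{\alpha}\big)$$
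*iterations, with a constant independent of $\epsilon$ and $w$. For fixed finite $w$, the number of iterations is at most*
$$\kappa\,L^{1/(1+\beta)}\Delta\,\epsilon^{-(2+\beta)/(1+\beta)}+O(1+|\log\epsilon|),$$
*where $\kappa$ is independent of $L$, $\Delta$, $\sigma_0$, $n$ and $\epsilon$.*

*Proof.* Taylor's theorem gives
$$|f(x+s)-T_2(x,s)|\le L\|s\|^q,\qquad\|g(x+s)-\nabla_sT_2(x,s)\|\le L\|s\|^{q-1}.$$
Consider iterations $0,\dots,K-1$ at which the method does not stop. We verify the hypotheses of Lemma 3.2 with $a_k=\sigma_k\|s_k\|^{r-1}$ and $\kappa_B=0$. By (28),
$$f(x_k)-T_2(x_k,s_k)\ge\frac{\sigma_k}r\|s_k\|^r=\frac{a_k^{r'}}{r\tau_k}. \tag{30}$$
With (27), this gives (a) for $c=\eta_1/r$ and $\delta=\epsilon/3$.

Let $\kappa_L=rL/(1-\eta_2)$. If $\sigma_k\ge\kappa_L\|s_k\|^{q-r}$, then (28) and (30) imply
$$|1-\rho_k|\le1-\eta_2,\qquad\|g(x_k+s_k)\|\le L\|s_k\|^{q-1}+2a_k\le3a_k,$$
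so the iteration is very successful (compare [6, Lemma 3.4]). At an iteration that is not very successful, we therefore have
$$\sigma_k<\kappa_L\|s_k\|^{q-r}. \tag{31}$$
The calculation in (10) then gives (b) with $\Lambda=\kappa_L^{1/(q-1)}$. Condition (29) gives (c) with $\mu=\mu_0^{r-1}$.

It remains to bound the parameter. Suppose that $k$ is not very successful. If $\|s_k\|\le1$, then $\sigma_k<\kappa_L$ by (31). Otherwise, choose $u=\pm s_k/\|s_k\|$ with $g_k^Tu\le0$. By (30),
$$\frac{\sigma_k}r\|s_k\|^2\le f(x_k)-T_2(x_k,s_k)\le\|s_k\|^2\big(f(x_k)-T_2(x_k,u)\big)\le\|s_k\|^2(\Delta+L).$$
Hence the parameter never exceeds $\max[\sigma_0,\gamma_3\kappa_L,\gamma_3r(\Delta+L)]$. The first claim follows from Lemma 3.3, and the second from (11) and (15). ∎

For fixed $w$, this is the order that [6] obtains for $r\ge2+\beta$. For $\beta=1$, it matches the $\Omega(\epsilon^{-3/2})$ lower bound of [3].

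When $p\ge3$, the global minimizer of (26) can jump from a distant point to a nearby one as the parameter increases. The next result shows that no choice of parameters can overcome this.

**Theorem 5.3.** *Let $p\ge3$, $r>p$ and $\epsilon\in(0,1/8]$. There is an $f\in C^\infty(\mathbb R^2)$, with $f(0)-\inf f\le4$ and with derivatives of orders $1,\dots,p+1$ bounded independently of $\epsilon$, for which the following holds. Suppose that a method starts at $0$, takes global minimizers of (26) as trial steps, and rejects every step that increases $f$. Then, for any choice of the parameters $\sigma_k>0$, its first $\lfloor\frac12\epsilon^{-r'}\rfloor$ trial points all have gradient norm larger than $\epsilon$.*

*Proof.* Fix a smooth nonincreasing $\varphi$ with $\varphi(t)=-2t$ for $t\le1$ and $\varphi(t)=-4$ for $t\ge3$. Fix also a smooth $\psi\ge0$ with $\psi(t)=t^2-t^3$ for $|t|\le\frac12$ and $\psi(t)=4+|t|$ for $|t|\ge1$. The function
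$$f(x)=\varphi(\epsilon[x]_1)+\psi([x]_2)$$
has the stated bounds.

At an iterate $x_k=(\xi,0)$ with $0\le\xi\le1/\epsilon$, the model for $s=(u,v)$ is
$$f(x_k)-2\epsilon u+v^2-v^3+\frac{\sigma_k}r(u^2+v^2)^{r/2}.$$
If $v\le1$ and $v\ne0$, replacing $v$ by zero lowers it. A global minimizer therefore has $v>1$ or $v=0$.

If $v>1$, the trial point has gradient norm at least one and a positive function value. As $f(x_k)\le0$, the step is rejected.

If $v=0$, then $u=(2\epsilon/\sigma_k)^{r'-1}$. With $A=r/(4\sigma_k)$, the model decrease is less than $2\epsilon u\le\frac14A^{r'-1}$. Suppose that $A\ge2^{r-3}$. Then $\bar v=A^{1/(r-3)}\ge2$, and the step $(0,\bar v)$ gives the model decrease
$$\bar v^3-\bar v^2-\tfrac14\bar v^3\ge\tfrac14\bar v^3\ge\tfrac14A^{r'-1}.$$
This contradicts global minimality. Hence $A<2^{r-3}$, which implies $u\le2\epsilon^{r'-1}$.

By induction, during the first $\lfloor\frac12\epsilon^{-r'}\rfloor$ iterations, all iterates and all trial points with $v=0$ lie on the segment $[0,1/\epsilon]\times\{0\}$. The gradient norm there is $2\epsilon$. ∎

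The $p$th derivative of this function is bounded and Lipschitz continuous, hence Hölder continuous for every $\beta\in(0,1]$, uniformly in $\epsilon$. For $p\ge3$ and $p<r<p+\beta$, the exponent $r/(r-1)$ in [6] is therefore sharp for globally minimized models, whatever the update.

## 6. Discussion

For first-order models, the deterioration of the known bound when $r<1+\beta$ comes from the freedom in (6) to leave the parameter unchanged. Theorem 3.4 and Corollary 4.2 quantify this effect exactly. As the waiting time grows from $1$ to $\epsilon^{-r/(r-1)}$, the worst-case complexity moves from the optimal order $\epsilon^{-(1+\beta)/\beta}$ to the order found in [5]. The exponent of $w$ tends to zero as $r$ increases to $1+\beta$, in agreement with the absence of any such effect for larger powers.

A small power still has a price. Taking $U$ to be a small multiple of $\epsilon^{-(1+\beta)/\beta}$ in Theorem 4.1 shows that, with $B_k=0$, a deterministic update of optimal order must reject $\Omega(\epsilon^{-(1+\beta)/\beta})$ steps on some problem. For $r\ge1+\beta$, by contrast, never reducing the parameter gives the optimal order with $O(1+|\log\epsilon|)$ rejections, by the bound on $\sigma_k$ in [5, Lemma 3.7].

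The constants in our upper bounds grow as $r$ decreases to $1$ in Theorem 3.4, and as $r$ decreases to $2$ in Lemma 5.1. Theorem 4.1 does not address randomized updates or nonzero $B_k$. We have not shown that the dependence on $w$ in Theorem 5.2 is sharp, and Theorem 5.3 does not exclude faster methods based on suitably chosen local model minimizers.

## References

[1] L. Armijo, *Minimization of functions having Lipschitz continuous first partial derivatives*, Pacific J. Math. 16 (1966), pp. 1–3.

[2] E.G. Birgin, J.L. Gardenghi, J.M. Martínez, S.A. Santos, and Ph.L. Toint, *Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models*, Math. Program. 163 (2017), pp. 359–368.

[3] Y. Carmon, J.C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program. 184 (2020), pp. 71–120.

[4] C. Cartis, N.I.M. Gould, and Ph.L. Toint, *Adaptive cubic regularisation methods for unconstrained optimization. Part II: worst-case function- and derivative-evaluation complexity*, Math. Program. 130 (2011), pp. 295–319.

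[5] C. Cartis, N.I.M. Gould, and Ph.L. Toint, *Worst-case evaluation complexity of regularization methods for smooth unconstrained optimization using Hölder continuous gradients*, Optim. Methods Softw. 32 (2017), pp. 1273–1298.

[6] C. Cartis, N.I.M. Gould, and Ph.L. Toint, *Universal regularization methods: varying the power, the smoothness and the accuracy*, SIAM J. Optim. 29 (2019), pp. 595–615.

[7] F.E. Curtis, D.P. Robinson, and M. Samadi, *A trust region algorithm with a worst-case iteration complexity of $O(\epsilon^{-3/2})$ for nonconvex optimization*, Math. Program. 162 (2017), pp. 1–32.

[8] N.I.M. Gould, D.P. Robinson, and H.S. Thorne, *On solving trust-region and other regularised subproblems in optimization*, Math. Program. Comput. 2 (2010), pp. 21–57.

[9] G.N. Grapiglia and Yu. Nesterov, *Regularized Newton methods for minimizing functions with Hölder continuous Hessians*, SIAM J. Optim. 27 (2017), pp. 478–506.

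[10] S. Gratton, C.-K. Sim, and Ph.L. Toint, *Refining asymptotic complexity bounds for nonconvex optimization methods, including why steepest descent is $o(\epsilon^{-2})$ rather than $O(\epsilon^{-2})$*, arXiv:2408.09124, 2024.

[11] F. Hamad and O. Hinder, *A consistently adaptive trust-region method*, Advances in Neural Information Processing Systems 35, 2022.

[12] N. Marumo and A. Takeda, *A general recipe for parameter-free nonconvex optimization via higher-order regularization*, arXiv:2605.30891, 2026.

[13] A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, Chichester, 1983.

[14] Yu. Nesterov and B.T. Polyak, *Cubic regularization of Newton method and its global performance*, Math. Program. 108 (2006), pp. 177–205.

[15] E.M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton, 1970.

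[16] S. Yagishita and M. Ito, *Simple linesearch-free first-order methods for nonconvex optimization*, arXiv:2509.14670, 2025.

[17] M. Yashtini, *On the global convergence rate of the gradient descent method for functions with Hölder continuous gradients*, Optim. Lett. 10 (2016), pp. 1361–1370.

[18] H. Zhou, C. Liu, and T. Suzuki, *Gradient descent is optimal for nonconvex optimization when $d\ge7$*, arXiv:2612.39689, 2026.

## Appendix

We complete the construction of Section 4 using Whitney's extension theorem in the following form [15, Chapter VI, Theorem 4]. Let $E\subset\mathbb R^2$ be closed and $\beta\in(0,1]$. Suppose that values $f(x)$ and vectors $g(x)$ are given on $E$ and satisfy
$$\begin{gathered}|f(x)|\le M,\qquad\|g(x)\|\le M,\qquad\|g(x)-g(y)\|\le M\|x-y\|^\beta,\\ |f(y)-f(x)-g(x)^T(y-x)|\le M\|x-y\|^{1+\beta}\end{gathered} \tag{A1}$$
for all $x,y\in E$. Then there is an $F\in C^1(\mathbb R^2)$ with $F=f$ and $\nabla F=g$ on $E$, such that $F$ and $\nabla F$ satisfy (A1) on $\mathbb R^2$ with $CM$ in place of $M$. The constant $C$ depends only on $\beta$.

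**Lemma A.1.** *The function and gradient values prescribed in Section 4 at the iterates, and the function values prescribed at the rejected trial points, are interpolated by a continuously differentiable function satisfying (23). The constant $\kappa_f$ depends only on $r,\beta,\gamma_1,\gamma_2$ and $\gamma_3$.*

*Proof.* We first interpolate at the iterates, and then correct the values at the rejected points.

*The iterates.* Let $i<j$, and let $\ell$ be the total length of the steps accepted at iterations $i,\dots,j-1$. All steps are positive multiples of $e_1$ or $e_2$, so $\ell\le\sqrt2\|x_j-x_i\|$. The quantity $h_k$ increases only at type H2, and then by the step length. Hence $h_j\le h_i+\ell$.

If none of these iterations has type H3 or V2, then $g_i$ and $g_j$ have the same direction and $h_i\le h_j$. In this case $\|g_j-g_i\|=h_j^\beta-h_i^\beta\le\ell^\beta$.

Otherwise, let $l$ be the first of them with type H3 or V2. By (21), $h_i\le h_l\le t_l/\zeta\le\ell/\zeta$, and so $h_j\le2\ell/\zeta$. In both cases,
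$$\|g_j-g_i\|\le\frac4\zeta\,\ell^\beta. \tag{A2}$$
For $b\in\{i,j\}$, the definition of the function values and (A2) give
$$\big|f(x_j)-f(x_i)-g_b^T(x_j-x_i)\big|=\Big|\sum_{\substack{i\le k<j\\k\text{ successful}}}(g_k-g_b)^Ts_k\Big|\le\frac4\zeta\,\ell^{1+\beta}.$$
With (20) and (22), this proves (A1) on the finite set of iterates, for $M=\max[8/\zeta,8Z+18]$. Let $F$ be the resulting extension.

*Separation of the rejected points.* Let $y_k=x_k+t_ke_2$ be a rejected trial point, so that $h_k\le t_k\le Zh_k$. Put $\nu=1-\gamma_2^{1-r'}\in(0,1)$. We claim that every iterate, and every other rejected point, lies at distance at least
$$\frac{\nu h_k}{1+Z} \tag{A3}$$
from $y_k$. There are three cases.

- The H3 step leading to $x_k$ has length at least $h_k$. Every point generated before that step therefore has first coordinate at most $[y_k]_1-h_k$.

- Successive trial steps from $x_k$ have length ratio at most $1-\nu$. So $x_k$ and the other trial points from $x_k$ are at distance at least $\nu t_k$ from $y_k$.

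- Let $\hat x$ be the point accepted from $x_k$, if there is one, and let $v$ be any later point. Each vertical trial step is at most $Z$ times as long as the H3 step in its cycle. Hence $[v]_2-[\hat x]_2\le Z([v]_1-[\hat x]_1)$. Since $[\hat x]_1=[y_k]_1$,
$$\nu t_k\le[y_k]_2-[\hat x]_2\le[y_k]_2-[v]_2+Z([v]_1-[y_k]_1)\le(1+Z)\|y_k-v\|.$$

This proves (A3).

*Correction at the rejected points.* Let $R_k=\nu h_k/(2+2Z)$, which is at most one by (20). By (A3), the open balls with centres $y_k$ and radii $R_k$ are pairwise disjoint and contain no iterate. Fix a smooth function $\chi$, supported in the open unit ball, with $\chi(0)=1$. Define
$$f(x)=F(x)+\sum_{k\text{ unsuccessful}}\big(F(x_k)-F(y_k)\big)\,\chi\Big(\frac{x-y_k}{R_k}\Big).$$
This function agrees with $F$ near every iterate and satisfies $f(y_k)=f(x_k)$. It therefore interpolates all the data.

Finally,
$$|F(x_k)-F(y_k)|\le a_kt_k+CMt_k^{1+\beta}\le(Z+CMZ^2)h_k^{1+\beta}\le C_1R_k^{1+\beta}.$$
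By scaling, each term of the sum has its values, its gradient and the Hölder constant of its gradient bounded by a constant $C_2$. Both $C_1$ and $C_2$ depend only on $r,\beta,\gamma_1,\gamma_2$ and $\gamma_3$. As the supports are disjoint, the sum obeys the same three bounds with $2C_2$. Thus (23) holds with $\kappa_f=\max[1,CM+2C_2]$. ∎
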